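# Approximately Counting Popular Matchings with Ties, Capacities and Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching of agents to houses is *popular* if no other matching beats it in a vote of the agents. Acharyya, Chakraborty and Jha gave an FPRAS for the number of popular matchings when lists have ties and houses have unit capacity. They also showed that exact counting is #P-hard when houses have capacities. Recent algorithms for common bases of two matroids extend the FPRAS to capacities, with running time a large polynomial in the number $n$ of agents.

We allow both ties and capacities, and reduce the dependence on $n$ exponentially for instances given by their distinct lists and multiplicities. With $m$ houses and $\tau$ distinct lists, our randomized algorithm estimates the logarithm of the number of popular matchings to additive error $\varepsilon$ in time $\tau\cdot\mathrm{poly}(m,\log(n/\varepsilon))+\mathrm{poly}(m,\log n,1/\varepsilon)$. It is thus an FPRAS even when multiplicities and capacities are written in binary. If all lists differ, its dependence on $n$ is nearly linear.

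The algorithm is a deterministic reduction to one call of a recent FPRAS for common integer bases of two polymatroids. For every fixed number of houses we also give a deterministic approximation scheme that does not use this call.

## 1 Introduction

A *house allocation* instance has a set $\mathcal A$ of $n$ agents and a set $\mathcal H$ of $m$ houses. Every agent has a *preference list*, which ranks some of the houses and may contain ties. Every house $h$ has a positive integer *capacity* $c(h)\le n$. A *matching* gives each agent at most one house from its list, and gives house $h$ to at most $c(h)$ agents. Agents compare matchings by the houses they receive, and being unmatched is worst. A matching $M$ is *popular* if, for every matching $M'$, at least as many agents prefer $M$ to $M'$ as prefer $M'$ to $M$. We write $Z$ for the number of popular matchings. Agents are distinguishable, even when their lists agree.

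Popularity goes back to Gärdenfors [9]. For one-sided preferences, Abraham, Irving, Kavitha and Mehlhorn [1] characterized popular matchings and showed how to find one efficiently. Manlove and Sng [14] extended this to capacities.

Approximate counting of popular matchings was taken up by Acharyya, Chakraborty and Jha [2], who used the fully polynomial randomized approximation scheme (FPRAS) for the permanent [13]. Stronger tools have appeared since. For fixed accuracy, a permanent of order $n$ can be approximated in time $\tilde O(n^3)$ [5]. Common bases of two matroids have an FPRAS [6, 17], and so do common integer bases of two polymatroids with binary ranks [18].

Capacities arise when many agents share few houses, as with students and schools. The algorithms above are poorly suited to such instances, because they run a Markov chain on a structure that contains every agent. We show that, after deterministic preprocessing, the size of the counting problem depends only polylogarithmically on the number of agents. The variants of the problem are listed below, together with what is known and what we prove.

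**House Allocation problem (HA).** Lists are strict and capacities are one. McDermid and Irving [15] compute $Z$ exactly in linear time.

**House Allocation problem with Ties (HAT).** Ties are allowed and capacities are one. Computing $Z$ is #P-hard [16]. The FPRAS of [2] evaluates a permanent of order at least $n$, so its running time bound is cubic in $n$ even when [5] is used.

**Capacitated House Allocation problem (CHA).** Lists are strict and capacities are arbitrary. Computing $Z$ is #P-hard [2], and no approximation scheme is given there. By the characterization in [14], the popular matchings are the common bases of two matroids. Hence [6, 17] now yield an FPRAS, also when there are ties, and we claim no credit for this consequence. The bound in [6] is $\tilde O(L^{13}/\varepsilon^2)$, where $L\ge n$ is the number of agent-house pairs in the ground set.

**Capacitated House Allocation problem with Ties (CHAT).** This variant contains the previous three. We take the input in *compact form*: $\tau$ lists, each with the number of agents holding it, where these numbers and the capacities are in binary. Since $Z$ can have exponentially many digits, we output its logarithm. An additive error $\varepsilon$ in $\ln Z$ is a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$ in $Z$; we write $e^{\pm\varepsilon}$ for such a factor. Our main result, Theorem 2, is an FPRAS with running time
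$$\tau\cdot\mathrm{poly}\big(m,\log (n/\varepsilon)\big)+\mathrm{poly}\big(m,\log n,1/\varepsilon\big).\tag{1}$$
An ordinary instance of HAT, CHA or CHAT has $\tau\le n$, so (1) is $n^{1+o(1)}$ whenever $m$ and $1/\varepsilon$ are $n^{o(1)}$. We do not optimize the degrees of the polynomials, and we claim no speed-up when $m$ is comparable to $n$. Theorem 3 removes the randomness for every fixed $m$.

**Remark:** One can summarize a matching by a table that records how many agents with each list go to each house. The algorithm of [18] counts such tables, but this does not give (1), for two reasons. It counts each table once, whereas a table represents a product of multinomial coefficients, a number that can have order $n$ digits. Also, there may be as many lists as agents.

Section 2 removes the first obstacle. Section 3 removes the second by expressing $Z$ through a sum of independent random choices and replacing the agents by agents of few types with nearly the same first two moments. Maximum entropy followed by a local limit theorem is the approach of Barvinok and Hartigan [4]. Grouping summands by their likeliest value, separating a sparse part from a Gaussian part, and matching moments come from work on Poisson multinomial distributions [7, 8]. Those approximations are in total variation. Our events can have probability $n^{-\Omega(m)}$, so we prove a version with pointwise relative error.

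## 2 Counting Common Bases with Log-Concave Weights

An integral polymatroid on $E$ is given by a monotone submodular function $r:2^E\to\mathbb Z_{\ge0}$ with $r(\emptyset)=0$. Its *bases* are the vectors $x\in\mathbb Z_{\ge0}^E$ with $x(S)\le r(S)$ for all $S$ and $x(E)=r(E)$. The number $r(E)$ is its *total rank*. The following is the main result of the preprint [18].

**Lemma 1.** *There is an FPRAS for the number of common bases of two integral polymatroids on $E$ that have the same total rank $N$ and are given by rank oracles. Its running time and number of oracle calls are polynomial in $|E|$, $\log N$ and $1/\varepsilon$.*

We extend this to weighted sums. For integers $L\ge1$ and $0\le\alpha\le\beta$, the *trapezoid* $(L,\alpha,\beta)$ is the function
$$T(x)=|\{y\in\mathbb Z:\ 0\le y<L,\ \alpha\le x+y\le\beta\}|.$$

**Lemma 2.** *Let $P_1,P_2$ be polymatroids on $E$ of equal total rank, let $e\in E$, and let $T$ be a trapezoid. By adding three elements and raising the total rank by $\beta$, we can form two polymatroids whose common bases project onto common bases of $P_1,P_2$, with each common base $x$ having exactly $T(x_e)$ preimages.*

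*Proof.* Let $B(e,y,z)$ be the polymatroid on three elements whose bases are the vectors of sum $\beta$ with coordinates at most $\beta$, $L-1$ and $\beta-\alpha$, respectively. The rank of a set is the smaller of $\beta$ and the sum of its bounds. Let $P_2'$ be $P_2$ with $e$ renamed $e'$. Take the direct sums $P_1\oplus B(e',y,z)$ and $P_2'\oplus B(e,y,z)$.

A common base has $x_e=\beta-x_y-x_z=x_{e'}$, so its restriction to $E$ is a common base of $P_1,P_2$. Given the restriction, $x_y$ determines $x_z$. The bounds on these two coordinates say that $0\le x_y<L$ and $\alpha\le x_e+x_y\le\beta$. ∎

A *weight* is a function $\omega:\{0,\dots,N\}\to[0,1]$ whose support is a nonempty interval on which $\ln\omega$ is concave. We assume that the support and a maximizer are given, and that $\ln\omega$ can be evaluated to $b$ binary places in time polynomial in $b$ and the input length.

**Lemma 3.** *Let $\omega$ be a weight, $V\ge1$ and $0<\eta<1$. In time polynomial in the input length, $V$ and $1/\eta$, we can find an interval $I$ and a function $\tilde\omega$, equal to a constant times a product of trapezoids, such that*

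1. *$\tilde\omega=e^{\pm\eta}\omega$ on $I$, and*
2. *$\tilde\omega=0$ and $\omega\le e^{-V}$ outside $I$.*

*Proof.* Let $x_0$ maximize $\omega$. We first treat the points to its right. The function $g(j)=\ln\omega(x_0)-\ln\omega(x_0+j)$ is convex and nondecreasing, with $g(0)=0$. By binary search find $w$ such that $g(w)\le V+1$ and either $g(w+1)\ge V$ or the support ends at $x_0+w$. For $0\le j<w$, the slopes $\Delta(j)=g(j+1)-g(j)$ are nondecreasing and lie in $[0,V+1]$.

Put $\kappa=\eta/(4(V+3))$, $\theta_{-1}=0$ and $\theta_i=(\kappa/N)(1+\kappa)^i$ for $0\le i\le q$, where $q$ is the first index with $\theta_q\ge V+1$. Then $q=O(\kappa^{-1}\log(NV/\kappa))$. For each $i$, binary search with approximate evaluations gives an integer $t_i\in[0,w]$ such that
$$\Delta(j)<\theta_i+\kappa/N\ \ (j<t_i),\qquad \Delta(j)>\theta_i-\kappa/N\ \ (t_i\le j<w).$$
Write $x^+=\max(x,0)$ and define
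$$\tilde g(j)=\sum_{i=0}^q(\theta_i-\theta_{i-1})(j-t_i)^+.$$
Every $i$ with $\theta_i\le\Delta(j)-\kappa/N$ contributes to the slope of $\tilde g$ at $j$, and no $i$ with $\theta_i\ge\Delta(j)+\kappa/N$ does. This slope therefore differs from $\Delta(j)$ by at most $\kappa\Delta(j)+2\kappa/N$. Summing gives $|\tilde g-g|\le\kappa(V+3)=\eta/4$ on $[0,w]$.

Drop the terms with $t_i=w$. Each remaining term $b(j-t)^+$ is at most $V+2$ on $[0,w]$, and in particular $b\le V+2$. For an integer $k\ge2(V+2)$ and $L=\lceil k/b\rceil$, it follows that
$$\Big(1-\frac{(j-t)^+}{L}\Big)^k=\exp\big(-b(j-t)^++O(V^2/k)\big)\qquad(0\le j\le w).$$
We choose $k=O((q+1)V^2/\eta)$ so that these errors total at most $\eta/4$. As a function of $x=x_0+j$, the factor $L-(j-t)^+$ agrees on this range with the trapezoid $(L,0,x_0+t+L-1)$. That trapezoid is the constant $L$ to the left of $x_0$.

The left side is treated in the same way, with $x=x_0-j$, a width $w'$, and the trapezoids $(L,x_0-t,N+L)$. These are constant on $[x_0,N]$. Finally, let $I=[x_0-w',x_0+w]$, whose indicator is the trapezoid $(1,x_0-w',x_0+w)$. Multiply all the trapezoids, divide each by its $L$, and multiply by $\omega(x_0)$. The resulting constant is stored through its logarithm, to error $\eta/4$. ∎

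**Theorem 1.** *Let two integral polymatroids on $E$ of total rank $N$ be given by rank oracles, and let $\omega_e$ be a weight for each $e\in E$. Suppose that*
$$W=\sum_{x\text{ a common base}}\ \prod_{e\in E}\omega_e(x_e)\ \ge\ e^{-V_0}$$
*for a given $V_0\ge 1$. Then $W$ can be estimated within $e^{\pm\varepsilon}$, with probability at least $3/4$, in time polynomial in the input length, $|E|$, $\log N$, $V_0$ and $1/\varepsilon$.*

*Proof.* Apply Lemma 3 to each weight, with $\eta=\varepsilon/(4|E|)$ and $V=\lceil V_0+|E|\ln(N+1)+\ln(8/\varepsilon)\rceil$. There are at most $(N+1)^{|E|}$ common bases. A base with a coordinate outside its interval contributes at most $e^{-V}$, so all such bases contribute at most $\varepsilon W/8$. Every other term changes by $e^{\pm\varepsilon/4}$.

Now apply Lemma 2 once for each trapezoid. The modified sum becomes a known constant times the number of common bases of two polymatroids. Their ground set and the logarithm of their total rank are polynomially bounded. Each is a direct sum of a given polymatroid and three-element pieces, so we have rank oracles for both. Lemma 1 completes the proof. ∎

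## 3 Counting in Capacitated House Allocation problem with Ties

We discard agents with empty lists. We append to every list a common last-resort house $l$ of capacity $n$, so that every agent is matched. From now on $\mathcal H$ and $m$ include $l$. All constants hidden in $O(\cdot)$ are absolute.

### 3.1 Characterization of CHAT

Let $f(a)$ be the set of first choices of agent $a$, and let $G_1$ be the graph of first-choice pairs, with the given capacities. Let $Q$ be the set of houses that are full in every maximum matching of $G_1$. Note that $l\notin Q$. Let $s(a)$ be the set of $a$'s most preferred houses outside $Q$, and let $\mathcal A_0=\{a:f(a)\not\subseteq Q\}$.

The next lemma is known [1, 14]. It follows from the unit-capacity case in [1] by splitting each house into tied copies, which changes no vote. Part (b) is the size formula of the Gallai-Edmonds decomposition.

**Lemma 4.** *(a) A matching $M$ is popular if and only if its first-choice pairs form a maximum matching of $G_1$ and $M(a)\in f(a)\cup s(a)$ for every agent $a$.*

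*(b) A maximum matching of $G_1$ has size $c(Q)+|\mathcal A_0|$.*

Put $S_a=f(a)\setminus Q$ for $a\in\mathcal A_0$, and $S_a=f(a)\cup s(a)$ otherwise. Call an assignment of agents to houses *valid* if every agent $a$ gets a house in $S_a$, all capacities are respected, and every house in $Q$ is full.

**Lemma 5.** *The popular matchings are exactly the valid assignments. In time $\tau\cdot\mathrm{poly}(m,\log n)$ we can compute $Q$ and the sets $S_a$, and decide whether $Z=0$.*

*Proof.* Every edge of $G_1$ meets $Q$ or $\mathcal A_0$. By Lemma 4(b), a matching of $G_1$ is maximum exactly when it fills $Q$ and matches every agent of $\mathcal A_0$ outside $Q$. For $a\in\mathcal A_0$ we have $s(a)=f(a)\setminus Q$, and no set $s(a)$ meets $Q$. The first claim now follows from Lemma 4(a).

Form a flow network with one node per list and one per house. A maximum matching of $G_1$ is a maximum flow, and $h\in Q$ exactly when lowering $c(h)$ by one lowers its value. To test whether $Z>0$, first check that $c(Q)\le n$. Then use the sets $S_a$, route the houses outside $Q$ through one arc of capacity $n-c(Q)$, and ask for a flow of value $n$. Augmenting paths in these networks have $O(m)$ arcs, so Dinic's algorithm uses $O(m^3\tau)$ arithmetic operations per flow (see [12]). ∎

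We assume from here on that $Z>0$.

### 3.2 From Counting to Independent Choices

Let $U=\{u\in\mathbb R^{\mathcal H}:u_l=0,\ u_h\le0\text{ for }h\notin Q\}$. For $u\in U$ put
$$\Phi(u)=\sum_{a}\ln\sum_{h\in S_a}e^{u_h}-\sum_hc(h)u_h .$$
Let each agent $a$ independently choose a house $h\in S_a$, with probability $p_a(h)$ proportional to $e^{u_h}$. Let $Y_h$ be the *load* of $h$, that is, the number of agents choosing it. Define
$$\psi(y)=\prod_h\psi_h(c(h)-y_h),\qquad 
\psi_h(\sigma)=\begin{cases}\mathbf 1[\sigma=0]&h\in Q,\\ e^{u_h\sigma}\,\mathbf 1[\sigma\ge0]&h\notin Q.\end{cases}$$
Then $0\le\psi\le1$. A valid assignment with loads $y$ has probability $e^{-\Phi(u)}/\psi(y)$, and $\psi$ vanishes on all other outcomes. Hence
$$Z=e^{\Phi(u)}\,\mathbb E\,\psi(Y).\tag{2}$$

We want $u$ for which the expectation is not too small. We use the following inequality of Gurvits [11].

**Lemma 6.** *A nonnegative $k\times k$ matrix $A$ satisfies $\operatorname{per}A\ge \frac{k!}{k^k}\inf_{z>0}\prod_i(Az)_i/\prod_j z_j$.*

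**Lemma 7.** *In time $\tau\cdot\mathrm{poly}(m,\log n)$ we can find a rational $u\in U$ for which $\mathbb E\psi(Y)$ and all nonzero $p_a(h)$ are at least $(mn)^{-O(m)}$.*

*Proof.* Let $x=(x_a)$ range over families of probability distributions on the sets $S_a$. Let $H(x)$ be the sum of their entropies and $y(x)=\sum_ax_a$. We have $\Phi(u)=\max_x[H(x)+u\cdot(y(x)-c)]$. By the minimax theorem, $\inf_U\Phi=H(x)$ for some $x$ whose loads $y=y(x)$ satisfy $y\le c$, with equality on $Q$.

We first compare $Z$ with $e^{H(x)}$. For each $h\ne l$ with $y_h\notin\mathbb Z$, add a dummy agent that puts mass $\lceil y_h\rceil-y_h$ on $h$ and the rest on $l$. There are now $k\le n+m$ agents, and all loads $k_h$ are integers. Let $Z'$ count the assignments of these $k$ agents that stay within their supports and have loads $k_h$. Each restricts to a valid assignment, so $Z'\le2^mZ$.

Let $A$ be the $0/1$ matrix of the supports, with column $h$ repeated $k_h$ times. Then $\operatorname{per}A=Z'\prod_hk_h!$. The matrix $X$ with entries $x_a(h)/k_h$ is doubly stochastic. The weighted AM-GM inequality gives $(Az)_i\ge\prod_{j:X_{ij}>0}(z_j/X_{ij})^{X_{ij}}$. Multiplying over $i$ shows that the infimum in Lemma 6 is at least $e^{H(x)}\prod_hk_h^{k_h}$. Since $k!/k^k\ge e^{-k}$ and $j!\le e\sqrt j\,(j/e)^j$ for $j\ge1$,
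$$Z\ge e^{H(x)}\big(2e\sqrt{n+m}\big)^{-m}.\tag{3}$$

Next we bound the location of a near-minimizer. Put $\gamma=\lceil\ln(mn)\rceil$. Suppose that two consecutive values among the coordinates of $u\in U$ differ by $\gamma+\Delta$ with $\Delta>0$. Let $T$ be the set of houses above this gap, and let $n_T$ count the agents with $S_a\cap T\neq\emptyset$. Close the gap to $\gamma$ by shifting the side that does not contain $l$. The new vector is in $U$. For an agent whose set meets $T$, the houses outside $T$ now add at most $\ln(1+me^{-\gamma})\le1/n$ to its term of $\Phi$.

- If $l\notin T$, then $T\subseteq Q$, so $n_T\ge c(T)$ because $Z>0$. The change in $\Phi$ is at most $1+\Delta(c(T)-n_T)\le1$.
- If $l\in T$, then $n-n_T\le c(\mathcal H\setminus T)$ because $Z>0$. The change is at most $1+\Delta(n-n_T-c(\mathcal H\setminus T))\le1$.

There are fewer than $m$ gaps. So the minimum of $\Phi$ on the box $U\cap[-m\gamma,m\gamma]^{\mathcal H}$ is at most $H(x)+m$.

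The function $\Phi$ is convex and $O(mn)$-Lipschitz, and it can be evaluated to $b$ binary places in time $\tau\cdot\mathrm{poly}(m,\log n,b)$. The ellipsoid method [10] therefore finds $u$ in the box with $\Phi(u)\le H(x)+m+1$ within the stated time. Now (2) and (3) give the bound on $\mathbb E\psi(Y)$. Every nonzero $p_a(h)$ is at least $e^{-2m\gamma}/m$. ∎

We fix this $u$. We round each $p_a$ to a probability vector with the same support, changing each entry by a factor $e^{\pm\varepsilon/(5n)}$. A common power-of-two denominator with $\mathrm{poly}(m,\log(n/\varepsilon))$ bits suffices. The rounding changes $\mathbb E\psi(Y)$ by $e^{\pm\varepsilon/5}$. From now on $p_a$ and $Y$ refer to the rounded probabilities.

### 3.3 A Local Limit Theorem

For a sufficiently large absolute constant $C$, put
$$R=\lceil Cm\ln(mn)/\varepsilon\rceil,\qquad\delta=R^{-50}.$$
In particular $R\ge m$ and $R\ge\ln n$. In this subsection a *family* consists of at most $n$ independent random vectors $X_a\in\{0,e_1,\dots,e_d\}$, where $d<m$ and $\Pr[X_a=0]\ge1/m$. We write $p_a(h)=\Pr[X_a=e_h]$, $p_a(0)=\Pr[X_a=0]$ and $X=\sum_aX_a$. The Gaussian density with mean $\nu$ and covariance $\Sigma$ is denoted by $\mathcal N_{\nu,\Sigma}$.

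By Cauchy-Schwarz, $\operatorname{Var}(z\cdot X_a)\ge p_a(0)\sum_hp_a(h)z_h^2$ for real $z$. So the mean $\nu$ and covariance $\Sigma$ of $X$ satisfy
$$\tfrac1m\operatorname{diag}(\nu)\preceq\Sigma\preceq\operatorname{diag}(\nu).\tag{4}$$

**Lemma 8.** *Suppose that $\nu_h\ge R^{20}/2$ for all $h$. If $y\in\mathbb Z^d$ and $|y_h-\nu_h|\le2R\sqrt{\nu_h}$ for all $h$, then $\Pr[X=y]=e^{O(1/R)}\mathcal N_{\nu,\Sigma}(y)$.*

*Proof.* Write $\|z\|^2=\sum_h\nu_h|z_h|^2$, and let $v=\Sigma^{-1}(y-\nu)$. By (4), $\|v\|\le2Rm^{3/2}\le R^3$. Fourier inversion gives
$$\Pr[X=y]=(2\pi)^{-d}\int_{[-\pi,\pi]^d}F(\theta)\,d\theta,\qquad F(\theta)=\mathbb E\,e^{(v+i\theta)\cdot(X-y)} .$$

Suppose first that $\|\theta\|\le R^3$, and put $z=v+i\theta$. Then $\|z\|\le2R^3$ and $\max_h|z_h|=O(R^{-7})$, so this region lies inside the cube. For $\xi=z\cdot X_a$, expanding the exponential and the logarithm and applying Hölder's inequality gives
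$$\ln\mathbb Ee^{\xi}=\mathbb E\xi+\tfrac12\big(\mathbb E\xi^2-(\mathbb E\xi)^2\big)+O(\mathbb E|\xi|^3).$$
Summed over $a$, the errors are $O(\sum_h\nu_h|z_h|^3)=O(1/R)$. Since $y-\nu=\Sigma v$, we get
$$F(\theta)=(1+O(1/R))\exp\big(-\tfrac12v^{\mathsf T}\Sigma v-\tfrac12\theta^{\mathsf T}\Sigma\theta\big).\tag{5}$$
A centred Gaussian vector $\theta$ with covariance $\Sigma^{-1}$ has $\mathbb E\|\theta\|^2\le m^2$ by (4). By Markov's inequality it lies in our region with probability $1-O(1/R)$. The region therefore contributes $(1+O(1/R))\mathcal N_{\nu,\Sigma}(y)$.

For the rest of the cube, let $q_a$ be the law of $X_a$ reweighted by $e^{v\cdot X_a}$. As $v$ has small coordinates, $q_a\ge p_a/2$. The characteristic function of $q_a$ has squared modulus at most $1-2q_a(0)\sum_hq_a(h)(1-\cos\theta_h)$. Using $1-\cos t\ge t^2/5$ on $[-\pi,\pi]$, we obtain
$$|F(\theta)|\le F(0)\,e^{-\|\theta\|^2/(20m)}\le F(0)\,e^{-R^5/20}.$$
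By (4), $\det\Sigma\le n^d$, so (5) at $\theta=0$ gives $F(0)\le e^{O(R^2)}\mathcal N_{\nu,\Sigma}(y)$. Thus the rest of the cube contributes $O(1/R)\,\mathcal N_{\nu,\Sigma}(y)$. ∎

We now allow means of every size. Let $\mu\in\mathbb R_{\ge0}^d$, let $\Gamma$ be a symmetric $d\times d$ matrix, and put $\rho_h=\min(\mu_h,\sqrt{\mu_h})$.

**Definition 1.** A family is a *crowd with profile* $(\mu,\Gamma)$ if, for all $a,h,h'$,
$$p_a(h)\le\delta\rho_h,\qquad\Big|\sum_ap_a(h)-\mu_h\Big|\le\delta\rho_h,\qquad\Big|\sum_ap_a(h)p_a(h')-\Gamma_{hh'}\Big|\le\delta\rho_h\rho_{h'}.$$

Coordinates with $\mu_h=0$ vanish identically, and we omit them. Call $h$ *light* if $\mu_h<R^{20}$ and *heavy* otherwise. Let $\mathcal L$ be the set of light coordinates. A superscript $\circ$ denotes restriction to the heavy coordinates, and $\Sigma^\circ=\operatorname{diag}(\mu^\circ)-\Gamma^\circ$. The *window* of the profile is
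$$\mathcal W=\{y\in\mathbb Z_{\ge0}^d:\ |y_h-\mu_h|\le R\sqrt{\max(\mu_h,1)}\text{ for all }h\}.$$

**Lemma 9.** *The sum $X$ of a crowd satisfies $\Pr[X\notin\mathcal W]\le2me^{-R}$. For every $y\in\mathcal W$,*
$$\Pr[X=y]=e^{O(1/R)}\;\mathcal N_{\mu^\circ,\Sigma^\circ}(y^\circ)\prod_{h\in\mathcal L}\frac{e^{-\mu_h}\mu_h^{y_h}}{y_h!}.\tag{6}$$
*The Gaussian factor is read as $1$ if no coordinate is heavy.*

*Proof.* Put $\lambda=\sqrt{\max(\mu_h,1)}$. Coordinate $h$ of $X$ is a sum of independent indicators, with mean within $\lambda$ of $\mu_h$ and variance at most $2\lambda^2$. By Bernstein's inequality it deviates from its mean by more than $(R-1)\lambda$ with probability at most $2e^{-R}$. This proves the first claim.

Fix $y\in\mathcal W$. Put $k=\sum_{h\in\mathcal L}y_h$ and $r_a=\sum_{h\in\mathcal L}p_a(h)$. Then
$$k\le2R^{21},\qquad r_a\le\delta R^{11},\qquad\sum_ar_a=\mu(\mathcal L)+O(\delta R^{11})\le2R^{21}.$$
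A *placement* $\pi$ specifies a set $J$ of $k$ indices and assigns exactly $y_h$ of them to each light $h$. It *occurs* if $X_a=e_{\pi(a)}$ for $a\in J$ and no other $X_a$ takes a light value. Its probability is
$$\prod_{a\in J}p_a(\pi(a))\prod_{a\notin J}(1-r_a).$$
The second product equals $\exp(-\mu(\mathcal L)+O(\delta R^{32}))$.

To sum the first product over all placements, put $\bar\mu_h=\sum_ap_a(h)=(1+O(\delta))\mu_h$. Throw $y_h$ labelled balls of each light colour $h$ independently, sending such a ball to $a$ with probability $p_a(h)/\bar\mu_h\le2\delta$. Then
$$\sum_\pi\prod_{a\in J}p_a(\pi(a))=\Pr[\text{no two balls collide}]\prod_{h\in\mathcal L}\frac{\bar\mu_h^{y_h}}{y_h!}.$$
A collision has probability at most $k^2\delta=O(1/R)$. Replacing $\bar\mu$ by $\mu$ costs a factor $e^{O(k\delta)}$. Hence the probability that some placement occurs is $e^{O(1/R)}$ times the product over $\mathcal L$ in (6).

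Now condition on one placement. The vectors outside $J$ remain independent and form a family on the heavy coordinates, with probabilities $p_a(h)/(1-r_a)$. Let $\nu$ and $\Sigma$ be the mean and covariance of their sum. Definition 1 gives
$$|\nu_h-\mu_h|\le\delta\sqrt{\mu_h}\,\Big(1+k+2\sum_ar_a\Big)=O(\delta R^{21})\sqrt{\mu_h}.$$
The same estimate applied to the products $p_a(h)p_a(h')$ gives
$$|\Sigma_{hh'}-\Sigma^\circ_{hh'}|=O(\delta R^{21})\sqrt{\mu_h\mu_{h'}}.$$
So Lemma 8 applies, and the conditional probability of $y^\circ$ is $e^{O(1/R)}\mathcal N_{\nu,\Sigma}(y^\circ)$.

It remains to replace $(\nu,\Sigma)$ by $(\mu^\circ,\Sigma^\circ)$. Rescale each heavy coordinate by $\mu_h^{-1/2}$. The two means then differ by $O(\delta R^{22})$ in Euclidean norm, and the two matrices by $O(\delta R^{22})$ in operator norm. By (4), both matrices have all eigenvalues in $[1/(3m),3]$. The vector $y^\circ-\mu^\circ$ has length at most $R^{3/2}$. Consequently both the log-determinant and the quadratic form in the density change by $O(\delta R^{27})$. This bound holds for every placement, and (6) follows. ∎

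### 3.4 Reducing the Number of Types

Two agents have the same *type* if they have the same vector $p_a$. The *home* of an agent is a house of largest probability, with ties broken in a fixed order. This probability is at least $1/m$.

Group the agents by home. In the group with home $g$, encode the choice of $g$ by $0$ and the choice of $h\ne g$ by $e_h$. The group is then a family. Its contribution to the loads is determined by its size and its sum. We apply the following procedure to each group, with $\delta'=\delta/m^2$. Throughout, $\mu_h$ is the sum of $p_a(h)$ over the agents currently in the group, and $\rho_h=\min(\mu_h,\sqrt{\mu_h})$.

`Compress`$(g)$:

1. While some agent $a$ of the group has $p_a(h)>\delta'\rho_h$ for some $h\ne g$, set $a$ aside and update $\mu$.
2. For each remaining agent let $\phi_a$ list the numbers $1$, $p_a(h)$ and $p_a(h)p_a(h')$, over houses $h\le h'$ other than $g$. It has at most $m^2$ entries. By Carathéodory's theorem, write $\sum_a\phi_a=\sum_j\beta_j\phi_{a_j}$ with $\beta_j\ge0$, using at most $m^2$ remaining agents $a_j$.
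3. Replace the remaining agents by $\lfloor\beta_j\rfloor$ copies of each $a_j$. Restore their number by adding agents that choose $g$ with probability one.

Agents that were set aside are kept unchanged. Let $Y'$ be the load vector of the resulting $n$ independent agents.

**Lemma 10.** *The procedure runs within time (1). It sets aside $R^{O(1)}$ agents and leaves $R^{O(1)}$ types. Moreover $\mathbb E\psi(Y')=e^{\pm\varepsilon/5}\,\mathbb E\psi(Y)$.*

*Proof.* Charge each removal in Step 1 to a house $h$ that caused it. The value $\mu_h$ never increases. A removal with $\mu_h\ge1$ requires $\mu_h<\delta'^{-2}$ and lowers $\mu_h$ by at least $\delta'$, so there are at most $\delta'^{-3}$ of these. A removal with $\mu_h<1$ multiplies $\mu_h$ by at most $1-\delta'$. A positive $\mu_h$ is at least $(mn)^{-O(m)}$ by Lemma 7, so there are $O(R/\delta')$ of these. Summing over $g$ and $h$ bounds the number of agents set aside. Step 3 leaves at most $m^2+1$ further types per group.

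For Step 1 we sort the types by $p_a(h)$, once for each $h$. Each removal then inspects only the heads of the sorted lists. For Step 2 we add the types one at a time, with their multiplicities, keeping the partial sum expressed by linearly independent vectors $\phi_a$. Each addition needs one elimination in dimension at most $m^2$. The partial sums have a common denominator, so Cramer's rule bounds all coefficients by $\mathrm{poly}(m,\log(n/\varepsilon))$ bits. This gives the running time.

At the end of Step 1, put $\Gamma_{hh'}=\sum_ap_a(h)p_a(h')$. The remaining agents form a crowd with profile $(\mu,\Gamma)$. So do their replacements, since rounding down the $\beta_j$ changes the sums in Definition 1 by at most $m^2\delta'\rho_h$ and $m^2\delta'^2\rho_h\rho_{h'}$.

By Lemma 9, the laws of the two sums agree within $e^{O(1/R)}$ at every point of their common window. Each has mass at most $2me^{-R}$ outside it. Replace the groups one at a time and use $0\le\psi\le1$. This gives
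$$\mathbb E\psi(Y')=e^{O(m/R)}\,\mathbb E\psi(Y)+O(m^2e^{-R}).$$
Since $\mathbb E\psi(Y)\ge(mn)^{-O(m)}$, the claim follows when the constant $C$ in the definition of $R$ is large enough. ∎

### 3.5 The Approximation Schemes

**Theorem 2.** *There is an algorithm that takes a CHAT instance in compact form, with $n$ agents, $m$ houses and $\tau$ lists, and a number $0<\varepsilon<1$. It decides whether $Z=0$. If $Z>0$, it outputs a number within $\varepsilon$ of $\ln Z$ with probability at least $3/4$. Its running time is*
$$\tau\cdot\mathrm{poly}\big(m,\log (n/\varepsilon)\big)+\mathrm{poly}\big(m,\log n,1/\varepsilon\big).$$

*Proof.* Apply Lemmas 5, 7 and 10. Let the resulting types $t$ have multiplicities $n_t\ge1$ and probability vectors $p_t$. Introduce a nonnegative integer variable $x_{th}$ for each pair with $p_t(h)>0$, and a nonnegative integer slack $\sigma_h$ for each house. Consider the two systems
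$$\sum_hx_{th}=n_t\ \text{ for all }t,\qquad\sum_h\sigma_h=c(\mathcal H)-n;\tag{7}$$
$$\sum_tx_{th}+\sigma_h=c(h)\ \text{ for all }h.\tag{8}$$
Each system partitions the variables into blocks and prescribes the sum of every block. Its solutions are thus the bases of a polymatroid, in which the rank of a set is the total of the sums of the blocks it meets. Both polymatroids have total rank $c(\mathcal H)\le mn$.

Writing each multinomial probability in terms of Poisson probabilities gives
$$\mathbb E\psi(Y')=\prod_t\frac{n_t!\,e^{n_t}}{n_t^{n_t}}\ \sum_{(x,\sigma)}\ \prod_{t,h}\frac{e^{-n_tp_t(h)}(n_tp_t(h))^{x_{th}}}{x_{th}!}\ \prod_h\psi_h(\sigma_h),\tag{9}$$
where the sum is over the common solutions of (7) and (8).

Every factor inside the sum is a weight in the sense of Section 2. The maximizers are $\lfloor n_tp_t(h)\rfloor$ and $0$. Logarithms of factorials can be evaluated in polynomial time, directly for small arguments and by Stirling's series for large ones. The product in front of the sum is at most $\prod_te\sqrt{n_t}$. By Lemmas 7 and 10, the sum is therefore at least $e^{-V_0}$ for some $V_0=R^{O(1)}$.

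There are $R^{O(1)}$ variables, so Theorem 1 estimates the sum within $e^{\pm\varepsilon/5}$ in time $R^{O(1)}$. We output the logarithm of this estimate, plus $\Phi(u)$, plus the logarithm of the product in front, computed to total error $\varepsilon/5$. The rounding of the probabilities and Lemma 10 each add an error of at most $\varepsilon/5$. By (2), the output is within $\varepsilon$ of $\ln Z$. ∎

For a fixed number of houses we can use (6) directly and dispense with Lemma 1. We use instead Barvinok's theorem [3] that the integer points of a rational polytope of fixed dimension can be counted in polynomial time.

**Theorem 3.** *For every fixed $m$, the output of Theorem 2 can be computed deterministically in time $\tau\cdot\mathrm{poly}(\log(n/\varepsilon))+\mathrm{poly}(\log n,1/\varepsilon)$, where the polynomials depend on $m$.*

*Proof.* Proceed as above, but run only Step 1 of `Compress`. The agents set aside have $R^{O(m)}$ possible load vectors, and dynamic programming gives their exact distribution. The vector $Y$ is an affine function of this load vector and of the sums of the $m$ crowds. Replace the law of each crowd's sum by the expression in (6) on its window, and by zero elsewhere. Divide the range of summation in $\mathbb E\psi(Y)$ into cells as follows.

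- Fix the load vector of the agents set aside, and all light coordinates.
- Confine each heavy coordinate to an interval of length at most $\sqrt{\mu_h}/R^4$.
- For $h\in Q$, require the slack $c(h)-Y_h$ to be zero. For $h\notin Q$, confine it to an interval of nonnegative integers on which $\ln\psi_h$ varies by at most $1/R$, discarding the values with $\psi_h<e^{-R}$.

This can be done with $R^{O(m^2)}$ cells. By the eigenvalue bounds in the proof of Lemma 9, each Gaussian factor varies by $e^{O(1/R)}$ on a cell. The summand is thus constant on a cell up to $e^{O(m/R)}$, and its value can be read from the defining intervals. Each cell is the set of integer points of a rational polytope of dimension less than $m^2$, which we count by [3].

Summing over the cells gives $e^{O(m/R)}\mathbb E\psi(Y)+O(m^2e^{-R})$. As in Lemma 10, this is $e^{\pm\varepsilon/5}\mathbb E\psi(Y)$, and (2) finishes the proof. ∎

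*Conclusions:* With ties and capacities, approximate counting of popular matchings takes time nearly linear in the number of lists, polynomial in the number of houses, and polylogarithmic in the number of agents. Popularity was used only in Section 3.1. The same bounds therefore hold for counting valid assignments with arbitrary sets $S_a$ and $Q\subseteq\mathcal H\setminus\{l\}$, and in particular for the permanent of a $0/1$ matrix given by its $\tau$ distinct rows, its $m$ distinct columns and their multiplicities. We leave open whether a nearly uniform popular matching can be sampled with a nearly linear dependence on $n$.
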